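# HOT POTATO: THE ROUND COMPLEXITY OF EQUILIBRIUM-RELATIVE REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many rounds does it take to learn an equilibrium-relative abstraction? The STRATA refinement loop solves an abstract Markov game and splits the classes on which best-response values disagree. Its only known bound is $n$ rounds on $n$ states. We analyze the loop with uniform weights, exact solves and a small tolerance, for a fixed discount $\gamma$ and a fixed number of actions. In two-player zero-sum games, $O(\log^k n)$ rounds bring the exploitability from any given initial distribution down to about $2\gamma^{k+1}$ of the value range. Conversely, if $\gamma^{k+1}>1-\gamma^2$, we construct four-action games on which the loop, started from one class, stays at $\gamma^k$ or above for $\Omega(\log^k n)$ rounds, although $4k+12$ classes are lossless. This holds for every equilibrium selection and every splitting rule that keeps states with equal best-response values together. At $\gamma=0.9$, the worst-case number of rounds needed to reach 99% of the maximal exploitability is $\Theta(\log^6 n)$. For a fixed small accuracy, the exponent of $\log n$ is $H\ln H+O(H)$, where $H=1/(1-\gamma)$. The model-level version of the loop needs only $O(\log n)$ rounds.

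## 1 INTRODUCTION

STRATA (Anonymous, 2027) judges a state abstraction against the equilibrium that the abstraction induces. It learns one by a loop: solve the abstract game, lift the solution, and split the classes whose states look different to a player who deviates. The model-level criterion D1 compares the rewards and transitions that this player faces. The value-level criterion D2 compares only best-response values, and can therefore merge more states.

The loop stops because a partition of $n$ states can be refined at most $n-1$ times. The reported runs took at most 11 rounds. One might expect a guarantee close to the second figure. With one player, the D2 loop is finished after a single split, and in a zero-sum game value iteration reduces its error by a factor $\gamma$ per sweep, whatever $n$ is.

We show that no guarantee independent of $n$ holds once $\gamma>1/\sqrt2$, and we determine the form of the true one. In the worst case, *each factor $\gamma$ in exploitability multiplies the number of rounds by about $\log n$*. This continues until the exploitability is of the order of one step's reward, after which further accuracy costs only constant factors.

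**Contributions.** All results assume uniform weights and exact solves. (1) A lower bound of $\Omega(\log^k n)$ rounds for the D2 loop in turn-based zero-sum games, whenever $\gamma^{k+1}>1-\gamma^2$. It uses no adversarial tie-breaking. With a horizon of order $\log n$, the same games keep the loop maximally exploitable for $\Omega(n/\log^4 n)$ rounds, so the trivial bound is nearly tight (§3, §4). (2) Polylogarithmic upper bounds for $N$-player general-sum games with fixed discount and action sets. In zero-sum games they match the lower bound up to a factor 2 in exploitability. (3) A separation between the levels: at small tolerance, the D1 loop reaches any fixed accuracy in $O(\log n)$ rounds. (4) A restriction on the occupancy-weighted transfer bound that STRATA leaves open: weighting by the play and by its best responses is not enough.

**Why rounds.** Every round costs one abstract solve and one ground best response per player. We count the rounds in which the lifted profile is still poor, so the lower bound also applies to a user who stops the loop early.

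## 2 PRELIMINARIES

We use the notation of STRATA. A Markov game has $N$ players, $n$ states, $J$ joint actions, discount $\gamma$ and initial distribution $\mu_0$. Each player's rewards lie in an interval of length $R$, and $V_{\max}=R/(1-\gamma)$. Put $H=1/(1-\gamma)$ and $L=1+\ln n$.

Let $Q_i^\star(s,a_i|\pi_{-i})$ and $V_i^\star(s|\pi_{-i})$ be player $i$'s optimal values against $\pi_{-i}$. Exploitability is
$$\mathrm{EXP}(\pi)=\sum_i\big(V_i^\star(\mu_0|\pi_{-i})-V_i^\pi(\mu_0)\big).$$
"Zero-sum" always means two-player zero-sum, in which case $\mathrm{EXP}\le V_{\max}$.

A partition $\phi$ induces the abstract game $\hat G_\phi$ by averaging rewards and transitions uniformly over each class. The *signature* of a state $s$ under $\pi$ is the vector $(Q_i^\star(s,a_i|\pi_{-i}))_{i,a_i}$.

**Definition 1 (Runs).** *A run of the D2 loop at tolerance $\varepsilon\ge0$ is a sequence $(\phi_t,\pi_t)_{t\ge0}$ in which $\pi_t$ is the lift of an exact Markov perfect equilibrium of $\hat G_{\phi_t}$, the partition $\phi_{t+1}$ refines $\phi_t$, and states in one class of $\phi_{t+1}$ have signatures under $\pi_t$ within $\varepsilon$ in sup-norm. The run is* faithful *if states of one class of $\phi_t$ with equal signatures stay together in $\phi_{t+1}$.*

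*A run of the D1 loop replaces the signature condition. Against $\pi_{t,-i}$, for every $i$ and $a_i$, states in one class of $\phi_{t+1}$ have rewards within $\varepsilon$, and laws of the next $\phi_t$-class within $\varepsilon$ in total variation.*

Greedy complete-linkage splitting, in which each state joins the first part it fits, is faithful in every insertion order. A lower bound needs some such condition, since a run could otherwise jump to singletons. The upper bounds do not use it. A loop that has stopped repeats its last round, so a bound on the number of poor rounds also bounds the time of the first good one.

## 3 HOW MANY ROUNDS THE LOOP NEEDS

**Theorem 1 (Lower bound).** *Let $k\ge1$ and $\gamma^{k+1}>1-\gamma^2$. Let $q\in[\gamma^k,1]$ satisfy $q(1-\gamma^k)<\gamma^k$. There is an integer $M=M(\gamma,k,q)$ such that, for every $m\ge2$, some turn-based zero-sum game with four actions per player and at most $26\,m^kM^m$ states has the following properties.*

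*(i) For every $\varepsilon\le\gamma^{k+5}R/4$, every faithful run of the D2 loop from the one-class partition satisfies*
$$\mathrm{EXP}(\pi_t)\ge q\,V_{\max}\qquad\text{for all }t<m^k.$$

*(ii) Some partition with $4k+12$ classes has lifted equilibria that are exact at every state and have zero D2 distortion.*

Taking $m=\Theta(\log n)$ gives $\Omega(\log^k n)$ rounds. The choice $q=\gamma^k$ is always allowed. If $\gamma^k>1/2$, so is $q=1$, the largest possible exploitability.

**Theorem 2 (Upper bound).** *For all $\gamma,N,J$, $k\ge0$ and $\delta>0$ there is a constant $C$ with the following property. In every game with these parameters and every run of the D2 loop, all but at most $CL^k$ rounds satisfy*
$$\frac{\mathrm{EXP}(\pi_t)}{V_{\max}}\le\begin{cases}2\,(\gamma^{k+1}+\varepsilon/R)+\delta&\text{if the game is zero-sum,}\\[2pt] \dfrac{2N}{1-\gamma}\,(\gamma^{k+1}+\varepsilon/R)+\delta&\text{in general.}\end{cases}$$

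Consider a budget of rounds that is $\omega(\log^{k-1}n)$ and $o(\log^kn)$, with $k$ as in Theorem 1. Up to the tolerance and $o(1)$ terms, the best profile found within that budget has worst-case zero-sum exploitability between $\gamma^kV_{\max}$ and $2\gamma^kV_{\max}$.

Theorem 1 applies only while $\gamma^{k+1}$ exceeds about $2(1-\gamma)$. The next result shows that this restriction is necessary up to a factor 4.

**Theorem 3 (The exponent stops growing).** *Suppose $\rho=2\gamma^{k+1}/(1-\gamma)<1$. For every $\delta>0$ there is $C=C(\gamma,J,k,\delta)$ such that, in every zero-sum game and every run of the D2 loop, all but at most $CL^k$ rounds satisfy*
$$\frac{\mathrm{EXP}(\pi_t)}{V_{\max}}\le\frac{4\,\varepsilon/R}{1-\rho}+\delta.$$

For $\gamma<1/3$ one may take $k=0$, and the bound is independent of $n$.

**Proposition 4 (Model level).** *For every $\delta>0$ there is $C=C(\gamma,N,J,\delta)$ such that all but at most $CL$ rounds of any run of the D1 loop satisfy $\mathrm{EXP}(\pi_t)\le2N\Delta_1+\delta V_{\max}$, where $\Delta_1=\varepsilon(1+\gamma V_{\max})/(1-\gamma)$.*

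The term $2N\Delta_1$ is the guarantee that Theorem 1 of STRATA gives at termination.

**Corollary 5 (Exponents).** *Fix $\gamma\ge0.8$, a target exploitability, and a tolerance $\varepsilon/R$ that is small enough in terms of both. Consider the worst-case number of rounds the D2 loop needs to reach the target, over zero-sum games with at most $n$ states and four actions per player, and over faithful runs from one class.*

*(a) If $\gamma^{k+1}<1/2<\gamma^k$ and the target is $xV_{\max}$ with $2\gamma^{k+1}<x<1$, the number is $\Theta(\log^kn)$.*

*(b) If the target is $xR$ with $0<x\le2$, the number is $\Omega(\log^{k_-}n)$ and $O(\log^{k_+}n)$, where*
$$k_-=\max\{k:\gamma^{k+1}>1-\gamma^2\},\qquad k_+=\min\{k:2\gamma^{k+1}<1-\gamma\}.$$
*Both exponents equal $H\ln H+O(H)$.*

Table 1: Worst-case rounds in the setting of Corollary 5 at $\gamma=0.9$, the discount used in STRATA.

| target exploitability | D1 loop | D2 loop |
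|---|---|---|
| $0.99\,V_{\max}$ | $O(\log n)$ | $\Theta(\log^6n)$ |
| any fixed target in $(0,2R]$ | $O(\log n)$ | $\Omega(\log^{14}n)$ and $O(\log^{28}n)$ |

**Corollary 6 (The trivial bound is nearly tight).** *For infinitely many $n$ there is an $n$-state, four-action zero-sum game with $H\le2\log_2n$ on which every faithful D2 run from one class, at any $\varepsilon\le R/14$, has $\mathrm{EXP}(\pi_t)=V_{\max}$ for its first $\Omega(n/\log^4n)$ rounds. It ends with $\Omega(n/\log^4n)$ classes, although a lossless fixed point has $O(\log n)$.*

**Corollary 7 (Occupancy weighting).** *For every $\gamma\ge0.76$ there are a zero-sum game and a partition produced by the D2 loop whose lifted equilibrium $\pi$ has $\mathrm{EXP}(\pi)=V_{\max}$, although signatures are constant on every class visited by $\pi$ or by any unilateral best response to it.*

Hence no transfer bound can vanish with the D2 distortion weighted by these occupancies. Proofs are in Appendix A.

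## 4 A REFINEMENT LOOP CAN BE MADE TO COUNT

**Hot-potato games.** Each state has an owner, and only the owner's action matters there. After each transition, the owner of the new state pays 1 to the other player. Thus $R=2$, and each player wants the other to hold the move.

Rescale the owner's value at a state to $v\in[0,1]$. A transition to $s'$ is then worth
$$\gamma v(s')\ \text{ if the owner is unchanged},\qquad 1-\gamma v(s')\ \text{ otherwise}.\tag{1}$$

**Parameters.** Put $T=m^k$ and $p=\gamma^{k+4}/4$. Let $\lambda$ be the midpoint of the interval
$$\big(\max\{\gamma^4,\,1-\gamma^{k+1}\},\ \gamma^2\big),$$
which is nonempty by hypothesis. Put
$$\beta=\min\{\gamma^k(\gamma^2-\lambda),\ \gamma^k-q(1-\gamma^k)\},$$
and let $M$ be the least integer above $2/(\beta(1-\gamma))$.

**States.** Take a complete $m$-ary tree of height $k$ with root $o$ and leaves $1,\dots,T$ from left to right. A node $u$ has parent $u^+$ and children $u1,\dots,um$. The leaves below it run from $\mathrm{first}(u)$ to $\mathrm{last}(u)$. A *block* is a set of identical states. Each player owns one copy of the following.

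- For each node $u$, blocks $(u,\ell)$ of size $M^{m-\ell}$ for $\ell=1,\dots,m$. The single state of $(u,m)$ is also written $u$.
- For each node $u\ne o$, a *decoy* block $(u,0)$ of size $M^m$.
- *Entry* blocks $(\mathrm{in},\ell)$ of size $M^{m-\ell}$ for $\ell=1,\dots,m$.
- *Clocks* $c_1,\dots,c_T$, a block of $MT$ *clock decoys*, and a block $c_0$ of size $7TM^m$.
- A sink $\bot$.

Play starts at player 1's state $(\mathrm{in},m)$. A transition to $c_0$ goes to one fixed member of that block.

Table 2: Transitions. A bar denotes the opponent's copy, coefficients are probabilities, and all unassigned probability goes to the owner's own sink. The node $u\neq o$ has height $j$.

| state | down | up | safe | probe |
|---|---|---|---|---|
| $\bot$ | – | – | – | – |
| $c_0$ | – | $\bar\bot$ | – | – |
| $c_\tau$, $\tau\ge1$ | $\bar\bot$ | – | $\lambda\bar\bot$ | $p\,\bar c_{\tau-1}$ |
| clock decoy | $\bar o$ | – | $\lambda\bar\bot$ | $p\,\bar c_T$ |
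| $(u,\ell)$, $\ell\ge1$ | $u\ell$, or $\bar\bot$ if $j=0$ | $u^+$ | $\lambda\gamma^j\bar\bot$ | $p\,\bar c_{\mathrm{first}(u^+)-1}+p\,\bar c_{\mathrm{first}(u)-1}$ |
| $(u,0)$ | $\gamma^j\bar o$ | $u^+$ | $\lambda\gamma^j\bar\bot$ | $p\,\bar c_{\mathrm{first}(u^+)-1}+p\,\bar c_T$ |
| $(o,\ell)$ | $o\ell$ | – | – | – |
| $(\mathrm{in},\ell)$ | $o\ell$ | – | $q\,\overline{o\ell}$ | – |

**The mechanism.** A class made of the blocks of one node behaves like its largest block. In round $t$, the largest remaining blocks spell out the path from the root to leaf $t$, where the owner passes the potato for good. The abstract game therefore values the root at about $\gamma^k$. In the ground game, however, play always lands in the *smallest* block of a node. That block leads to the last child, which sends the play back up, and the owner keeps the potato forever.

The loop removes a misleading block only after all the leaves below it have been used. The next block then takes over. The $k$ levels thus form a base-$m$ counter with $m^k$ steps, at a cost of only about $M^m$ states per node. The probes separate each node from the others when its turn comes.

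Nodes whose turn has not come must be kept from playing well, and the decoys do this. A decoy's *down* action leads to the opponent's root. The opponent never passes the potato back from there, so the decoy has the same best-response value as a real state and the loop cannot separate the two. The abstract game expects the potato to come back, and so avoids *down*. Each player's error keeps the other's in place.

## 5 RELATED WORK

**Abstraction with bounds.** Abel et al. (2016) bound the loss of a given value-based partition in an MDP, and Ishibashi et al. (2025) do so in zero-sum Markov games. STRATA introduces the profile-relative criteria and the loop. Our Lemma 2 starts from the contraction argument these papers share, and adds a term for classes that have yet to be split.

**Refinement loops.** Adaptive aggregation goes back at least to Bertsekas & Castañon (1989). Chatterjee et al. (2005) and Kattenbelt et al. (2010) refine abstractions using counterexamples and value brackets. Guan et al. (2026) and Rosas (2026) adapt single-agent abstractions during learning. We know of no earlier bound, other than $n$, on the rounds of a loop that splits by best-response values.

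**Iteration lower bounds.** Zhang & Sandholm (2024) prove exponential lower bounds for double oracle, which also alternates restricted solves and best responses. For fully observable games at constant accuracy, their examples use adversarial tie-breaking. Making an algorithm simulate a counter is the method of Friedmann (2009) and Fearnley (2010). Here the digits are stored in the partition.

**Aggregated dynamics.** Xie & Jiang (2021) observe that value-aggregation errors propagate along the abstract dynamics. Jia et al. (2024) show that concentrability under those dynamics can be exponentially worse than under the ground dynamics. Our construction uses the same mismatch, and Corollary 7 is a game counterpart of it. Their partitions are fixed in advance, whereas ours must be produced by the loop and must keep misleading it after every correction.

**The potential.** Lemma 1(a) is the class-size argument familiar from Hopcroft (1971). Lemma 1(b) is an elementary relative of Doob's $L\log L$ maximal inequality.

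## 6 LIMITATIONS

The bounds are asymptotic and have large constants. They do not predict behavior on Markov Soccer, and we report no experiments. The exponent is exact in Corollary 5(a), but known only up to an additive $O(H)$ in Corollary 5(b). We prove no lower bound for $\gamma\le1/\sqrt2$ or for the D1 loop, and we do not know whether the general-sum bound of Theorem 2 is tight.

The upper bounds concern exploitability from a given initial distribution. They do not bound the stopping time, the number of classes, or the largest gap over all states. The lower bound does not cover algorithms that merge classes again or that split on other information, as D1 does. Corollary 7 leaves open bounds weighted by abstract occupancies or by those of all deviations.

## A PROOFS

Throughout, each player's rewards are rescaled to $[0,1-\gamma]$. Values then lie in $[0,1]$, and in a zero-sum game the two players' values sum to 1. Put $\bar\varepsilon=\varepsilon/V_{\max}$ and $\kappa=\bar\varepsilon/(1-\gamma)=\varepsilon/R$.

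### A.1 The lower bound (Theorem 1)

The tree has at most $2T$ nodes, each with at most $2M^m$ states per player. The entry blocks, the clocks $c_1,\dots,c_T$, their decoys and the sink add at most $2TM^m$. So $c_0$ holds more than half of each player's states, and $n\le26\,TM^m$.

**The invariant.** For $1\le t\le T$, let $u_j$ be the ancestor of leaf $t$ at height $j$. Define $\ell_j$ by $u_{j-1}=u_j\ell_j$ for $j\ge1$, and put $\ell_0=1$. We claim that, for each owner, every nonempty set in the following list is a class of $\phi_t$.

- $\{\bot\}$, the block $c_0$, and each of $\{c_1\},\dots,\{c_t\}$.
- $K$: the clocks $c_{t+1},\dots,c_T$ and the clock decoys.
- $E$: the entry blocks with $\ell\ge\ell_k$.
- $A_j$ for $0\le j\le k$ (*active*): the blocks $(u_j,\ell)$ with $\ell\ge\ell_j$.
- $W_j$ for $0\le j<k$ (*waiting*): the decoys of all children of $u_{j+1}$, and all blocks of its children to the right of $u_j$.
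- $F_j$ for $0\le j<k$ (*future*): all blocks of the nodes $u$ of height $j$ with $\mathrm{first}(u^+)>t$.

Call these classes and their states *live*. In round 0, every state is live.

Every action at a live state leads to live states. Indeed, the sinks, clocks and roots $o,\bar o$ are live, and the remaining transitions are as follows.

- *Down* leads from $A_j$ into $A_{j-1}\cup W_{j-1}$, from $E$ into $A_{k-1}\cup W_{k-1}$, and from non-decoy states of $W_j\cup F_j$ into $F_{j-1}$.
- *Up* leads from $A_j\cup W_j$ into $A_{j+1}$, and from $F_j$ into $W_{j+1}\cup F_{j+1}$.

So the other states affect no value at a live state, in either the abstract or the ground game.

We prove the invariant by induction. Fix a round $0\le t<T$, and assume the invariant if $t\ge1$. Say that clock $c_\tau$ has *rung* if $\tau\le t$.

*Step 1 (the abstract equilibrium).* In round 0 there is one abstract state, so each player maximizes the average probability of passing the potato at once. Because of $c_0$, this probability is above $1/2$ for *up* and below $1/2$ for every other action. Both players therefore play *up* everywhere.

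For $t\ge1$, each live class has a single owner, so the abstract game on the live classes is again a hot-potato game. Define $v^\circ$ by the second column below, with $v^\circ(\bot)=0$. The other columns evaluate (1) with continuation $v^\circ$. They do so at the decoys for $K$, $W_j$ and $F_j$, and at the largest block for the other classes.

| class | $v^\circ$ | down | up | safe |
|---|---|---|---|---|
| $c_0$ | $1$ | $0$ | $\boxed{1}$ | $0$ |
| $\{c_\tau\}$, $1\le\tau\le t$ | $1$ | $\boxed{1}$ | $0$ | $\lambda$ |
| $K$ | $\lambda$ | $1-\gamma^{k+1}$ | $0$ | $\boxed{\lambda}$ |
| $E$ | $\gamma^k$ | $\boxed{\gamma^k}$ | $0$ | $q(1-\gamma^k)$ |
| $A_j$ | $\gamma^j$ | $\boxed{\gamma^j}$ | $\le\gamma^{j+2}$ | $\le\lambda\gamma^j$ |
| $W_j$ | $\gamma^{j+2}$ | $\gamma^j(1-\gamma^{k+1})$ | $\boxed{\gamma^{j+2}}$ | $\lambda\gamma^j$ |
| $F_j$ | $\lambda\gamma^j$ | $\gamma^j(1-\gamma^{k+1})$ | $\le\gamma^{j+4}$ | $\boxed{\lambda\gamma^j}$ |

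Probing is worth at most $2p=\gamma^{k+4}/2$. In each row, the boxed entry equals $v^\circ$ and exceeds the value of every other action by at least $\beta$. This follows from the choice of $\lambda$ and from
$$\gamma^2-\lambda\le\gamma^2(1-\gamma^2)/2\le\min\{1-\gamma^2,\ \gamma^4/2\},$$
where the last step uses $1-\gamma^2<\gamma^{k+1}\le\gamma^2$.

The states evaluated make up at least a fraction $1-1/M$ of their class, and (1) always lies in $[0,1]$. Hence the abstract Shapley operator moves $v^\circ$ by at most $1/M$. By contraction, the abstract minimax values are within $1/(M(1-\gamma))$ of $v^\circ$. The abstract action values therefore obey the table up to an error of
$$\frac1M+\frac{\gamma}{M(1-\gamma)}=\frac1{M(1-\gamma)}<\frac\beta2.$$
So every Markov perfect equilibrium plays the boxed actions.

*Step 2 (what the lifted policies guarantee).* Let $g(s)$ be the ground value that the owner of $s$ obtains from $\pi_t$ against a best response. From a live state, $\pi_t$ passes the potato only into the opponent's sink. The opponent thus has no influence, and $g$ is found by following the owner's actions.

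In round 0, $g=1$ on $c_0$ and $g=0$ elsewhere.

For $t\ge1$, we have $g=1$ at rung clocks and on $A_0$, $g=\lambda$ on $K$, $g=\lambda\gamma^j$ on $F_j$, and $g=\gamma g(u_{j+1})$ on $W_j$. From the state $u_j$, play descends through last children for as long as they are active. If $t=\mathrm{last}(u_j)$, it reaches leaf $t$ and passes. Otherwise it meets a waiting last child, and alternates forever between that child and its parent. Thus
$$g(u_j)=\begin{cases}\gamma^j&\text{if }t=\mathrm{last}(u_j),\\0&\text{otherwise.}\end{cases}\tag{2}$$
For $j\geq1$ and $\ell>\ell_j$, the child $u_j\ell$ is waiting and $t<\mathrm{last}(u_j)$, so $g(u_j\ell)=0$. Since $t<T$, in every round under consideration
$$g(o)=g(om)=g(\mathrm{in},m)=0.\tag{3}$$

*Step 3 (signatures).* All signature entries of the non-owner at $s$ equal $1-g(s)$. The owner's entries $b(s,a)$ solve a Bellman equation. In it, a move to an own state $s'$ is worth $\gamma\max_{a'}b(s',a')$, and a move to an opponent's state $s'$ is worth $1-\gamma g(s')$. Substitution shows that the unique solution on the live states is as follows.

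| state | down | up | safe |
|---|---|---|---|
| $\bot$ | $0$ | $0$ | $0$ |
| $c_0$ | $0$ | $1$ | $0$ |
| other clocks and clock decoys | $1$ | $0$ | $\lambda$ |
| height $j<k$, decoy or not | $\gamma^j$ | $\gamma^{j+2}$ | $\lambda\gamma^j$ |
| $(o,\ell)$ | $\gamma^k$ | $0$ | $0$ |
| $(\mathrm{in},\ell)$ | $\gamma^k$ | $0$ | $q(1-\gamma g(o\ell))$ |

The decoys share a row with the real states because $g(\bar o)=0$ by (3).

Each target $c$ of a probe contributes $p(1-\gamma g(c))$ to the probe entry. Within a row, that entry therefore depends only on how many targets have rung. Different numbers give entries that differ by at least
$$p\gamma(1-\lambda)>\gamma^{k+5}(1-\gamma)/4\ge\bar\varepsilon.$$

*Step 4 (the split).* In each class considered below, any two signatures are equal or more than $\bar\varepsilon$ apart. A faithful run therefore splits the class exactly by signature.

Let $t=0$. For one owner, different rows or heights in Step 3 differ by at least $\gamma^k(1-\gamma)>\bar\varepsilon$. States with different owners are also separated. Outside $c_0$ the non-owner's entries are all 1, whereas an owner's probe entry is always below $1/2$, and the two copies of $c_0$ differ by 1 in an *up* entry. Within a row, only the number of rung targets varies. This separates $c_1$ from $K$. At height $j<k$ it gives $A_j$, $W_j$ and $F_j$, with two, one and zero rung targets. The root blocks form $A_k$ and the entry blocks form $E$. This is the invariant for round 1.

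Let $t\ge1$. The sinks, $c_0$ and the rung clocks remain classes. In $K$, only $c_{t+1}$ has a rung target, so it alone is split off.

In $A_j$ with $j\ge1$, signatures differ only through $g(u_j,\ell)=\gamma g(u_j\ell)$. By Step 2, this equals $\gamma^j$ if $\ell=\ell_j$ and $t=\mathrm{last}(u_{j-1})$, and is 0 otherwise. So if $t<\mathrm{last}(u_j)$, the class loses its largest block exactly when the digit $\ell_j$ advances. The class $E$ behaves like $A_k$.

In $W_j$ and $F_j$, only the probe entry can vary. For each $j<k$ there are three cases.

1. *$t<\mathrm{last}(u_j)$.* No node of height $j$ or $j+1$ has first leaf $t+1$. The classes $W_j$ and $F_j$ are unchanged.
2. *$t=\mathrm{last}(u_j)<\mathrm{last}(u_{j+1})$.* The non-decoy blocks of the next sibling of $u_j$ have two rung targets, and the rest of $W_j$ has one. These two sets become the new $A_j$ and $W_j$. The class $F_j$ is unchanged, and the old $A_j$ ceases to be live.
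3. *$t=\mathrm{last}(u_{j+1})$.* Let $u'$ be the next node of height $j+1$. In $F_j$, the non-decoy blocks of $u'1$ have two rung targets, the other blocks of children of $u'$ have one, and the rest have none. These three sets become the new $A_j$, $W_j$ and $F_j$. The old $A_j$ and $W_j$ cease to be live.

This proves the invariant for round $t+1$.

*Step 5 (conclusion).* At the initial state $s$, the rescaled exploitability is $\max_ab(s,a)-g(s)$. By (3), $g(s)=0$ and $b(s,\text{safe})=q$. This proves (i).

For (ii), every transition leads to a sink, a clock or a state $u$. By substitution in the Shapley equation, their minimax values are $0$, $1$ and $\gamma^{\mathrm{height}(u)}$. The minimax action values $Q^\star$ therefore depend only on the owner, the row of Table 2 and the height. These data define $2(2k+6)$ classes.

Theorem 1 of Ishibashi et al. (2025) states that, for rewards in $[0,1]$, if $Q^\star$ varies by at most $\epsilon$ within classes, then lifted equilibria have duality gap at most $12\epsilon/(1-\gamma)^3$ at every state. Here $\epsilon=0$, so they are exact. Signatures are then averages of $Q^\star$ under policies that are constant on classes, so they are constant on classes too. □

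**Remark 1 (Averaging does not help).** Up to round $T-m^{k-1}$, the state $om$ has played only *up*, and the states $o$ and $(\mathrm{in},m)$ only *up* or *down*. So (3) and the bound $qV_{\max}$ hold for every profile that mixes, state by state, the policies of those rounds.

### A.2 Three lemmas on nested partitions

Fix a finite initial segment of a run. No constant below depends on its length.

Let $\Pi_t$ average a function over the classes of $\phi_t$. Write $\phi_t(s)$ for the class of $s$, and put
$$\theta_t(s)=1-\frac{|\phi_{t+1}(s)|}{|\phi_t(s)|},\qquad \mathcal Pf(s)=\max_{\boldsymbol a}\sum_{s'}P(s'|s,\boldsymbol a)f(s').$$
The operator $\mathcal P$ is monotone and subadditive, and it preserves constants. For a sequence of nonnegative functions $f=(f_t)$, put $\|f\|=\max_s\sum_tf_t(s)$.

**Lemma 1.** *(a) $\|\theta\|\le\ln n$. (b) $\|(\Pi_tf_t)_t\|\le L\|f\|$. (c) $\|(\mathcal Pf_t)_t\|\le J\|f\|$.*

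*Proof.* (a) We have $\theta_t(s)\le\ln|\phi_t(s)|-\ln|\phi_{t+1}(s)|$, which telescopes.

(b) The classes containing $s$ are nested. List the states as $s_1,\dots,s_n$ so that each of these classes is an initial segment. Then $\Pi_tf_t(s)\le\sum_jf_t(s_j)/j$ for every $t$. Sum over $t$ and use $\sum_{j\le n}1/j\le L$.

(c) Bound the maximum over joint actions by their sum. □

Fix a player $i$. Let $Q_t,V_t$ be that player's ground best-response values against $\pi_{t,-i}$. Let $\hat Q_t,\hat V_t$ be the corresponding values in $\hat G_{\phi_t}$, viewed as functions of ground states. Let $r_t,P_t$ be the reward and kernel induced by $\pi_{t,-i}$. Since that profile is constant on classes,
$$Q_t=r_t+\gamma P_tV_t,\qquad\hat Q_t=\Pi_t(r_t+\gamma P_t\hat V_t).\tag{4}$$
Put $e_t(s)=\max_a|Q_t(s,a)-\hat Q_t(s,a)|$, so that $|V_t-\hat V_t|\le e_t\le1$. For a set $I$ of rounds, define the total error above level $c$ by
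$$X_I(c)=\max_s\sum_{t\in I}(e_t(s)-c)_+.$$

**Lemma 2 (A contraction step costs one logarithm).** *For $c\ge0$, $X_I(\bar\varepsilon+\gamma c)\le L\,(1+JX_I(c))$.*

*Proof.* All but a fraction $\theta_t(s)$ of the class $\phi_t(s)$ lies in $\phi_{t+1}(s)$, where $Q_t(\cdot,a)$ is within $\bar\varepsilon$ of $Q_t(s,a)$. So $|Q_t-\Pi_tQ_t|\le\bar\varepsilon+\theta_t$. By (4), $|\Pi_tQ_t-\hat Q_t|\le\gamma\Pi_t\mathcal Pe_t$. Hence
$$e_t\le\bar\varepsilon+\theta_t+\gamma\Pi_t\mathcal Pe_t\le\bar\varepsilon+\gamma c+\theta_t+\Pi_t\mathcal P(e_t-c)_+.$$
Apply Lemma 1, with the terms outside $I$ set to zero. □

**Lemma 3 (Steps that cost no logarithm).** *For every $\delta>0$ there is $B=B(J,\delta)$ such that:*

*(a) $X_I(\bar\varepsilon+\gamma+\delta)\le B$.*

*(b) If $|\hat V_t-\hat V_\tau|\le d$ everywhere for all $t,\tau\in I$, then for $c\ge0$,*
$$X_I(\bar\varepsilon+\gamma(c+d)+\delta)\le B\,(1+JX_I(c)).$$

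*Proof.* Fix $s$. Divide $I$ into at most $B$ groups so that, within a group, the laws $\pi_{t,-i}(s)$ are within $\delta/2$ in total variation and the vectors $\hat Q_t(s,\cdot)$ are within $\delta/2$ in sup-norm. A grid on $[0,1]^{2J}$ gives such a division.

Let $t$ be the last round of a group and $\tau<t$ another member. Three estimates hold at $s$.

- Since $\phi_t$ refines $\phi_{\tau+1}$, we have $|Q_\tau-\Pi_tQ_\tau|\le\bar\varepsilon$.
- Both profiles are constant on $\phi_t(s)$, and reward plus discounted continuation lies in $[0,1]$. So $\Pi_tQ_\tau$ is within $\delta/2$ of $\Pi_t(r_t+\gamma P_tV_\tau)$.
- By the grouping, $|\hat Q_t-\hat Q_\tau|\le\delta/2$.

Together with (4), these give
$$e_\tau(s)\le\bar\varepsilon+\delta+\gamma\,\Pi_t\mathcal P|V_\tau-\hat V_t|(s).$$
For (a), use $|V_\tau-\hat V_t|\le1$. Only the last round of each group contributes, and it contributes at most 1.

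For (b), use $|V_\tau-\hat V_t|\le d+c+(e_\tau-c)_+$. The averaging operator $\Pi_t$ is the same for all $\tau$ in the group. By Lemma 1(c), the group contributes at most $1+JX_I(c)$. □

### A.3 The upper bounds (Theorems 2 and 3, Proposition 4)

Write $\mathrm{gap}_t=\sum_i(V_{i,t}-V_i^{\pi_t})$. Its mean under $\mu_0$ is the rescaled exploitability. If $\|(\mathrm{gap}-y)_+\|\le\Lambda$, then at most $\Lambda/\delta$ rounds have rescaled exploitability above $y+\delta$. It therefore suffices to bound this norm, and to rescale $\delta$ at the end of each proof.

In a zero-sum game $\hat V_{1,t}+\hat V_{2,t}=1$, so
$$\mathrm{gap}_t=V_{1,t}+V_{2,t}-1\le e_{1,t}+e_{2,t}.\tag{5}$$

*Proof of Theorem 2.* Let $I$ contain all rounds. Lemma 3(a) gives $X_I(\kappa+\gamma+\delta)\le B$. Lemma 2 turns a level $\kappa+y$ into $\kappa+\gamma y$. After $k$ applications,
$$X_I(c)=O(L^k)\qquad\text{for }c=\kappa+\gamma^{k+1}+\delta.$$
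With (5), this proves the zero-sum case.

In general, $\pi_{t,i}$ is greedy for $\hat Q_t$, so each action it plays is within $2e_t$ of optimal for $Q_t$. The loss $x_t=V_t-V_i^{\pi_t}$ therefore satisfies $x_t\le2e_t+\gamma\mathcal Px_t$. Choose $h$ with $\gamma^h\le\delta$ and unroll $h$ times:
$$x_t\le\frac{2c}{1-\gamma}+\delta+2\sum_{j<h}\mathcal P^j(e_t-c)_+.$$
By Lemma 1(c), the last term has norm $O(L^k)$. Sum over the players. □

*Proof of Theorem 3.* *Step 1 (one good round constrains all later abstract values).* Let $\tau<t$. The policy $\pi_{\tau,-i}$ is available in $\hat G_{\phi_t}$. Let $Q'$ be player $i$'s optimal action values against it in that game. The argument of Lemma 2, now with $|Q_\tau-\Pi_tQ_\tau|\le\bar\varepsilon$, gives
$$\|Q_\tau-Q'\|_\infty\le\bar\varepsilon+\gamma\|Q_\tau-Q'\|_\infty.$$
So this distance is at most $\kappa$. A minimax value is at most the best-response value against any fixed policy, so $\hat V_{i,t}\le V_{i,\tau}+\kappa$ for both players. Thus, for all $t>\tau$,
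$$1-V_{2,\tau}(s)-\kappa\le\hat V_{1,t}(s)\le V_{1,\tau}(s)+\kappa.$$
This interval has length $\mathrm{gap}_\tau(s)+2\kappa$.

*Step 2 (improving the level at the same exponent).* Suppose that $\|(\mathrm{gap}-y)_+\|\le\Lambda=O(L^k)$. Let $t_0=\lfloor\Lambda/\delta\rfloor+1$, and let $I$ consist of the rounds $t\ge t_0$. If $I$ is nonempty, every state has a round $\tau<t_0$ with gap at most $y+\delta$. By Step 1, Lemma 3(b) applies on $I$, for both players, with $d=y+\delta+2\kappa$.

Start from $X_I(1)=0$ and apply Lemma 3(b) $h$ times, where $\gamma^h\le\delta$. This gives
$$X_I\Big(\kappa+\frac{\gamma d+2\delta}{1-\gamma}\Big)=O(1).$$
Now apply Lemma 2 $k$ times:
$$X_I\Big(\kappa+\frac{\gamma^{k+1}d+2\delta}{1-\gamma}\Big)=O(L^k).$$
The rounds before $t_0$ contribute at most $t_0=O(L^k)$. By (5) and $\rho<1$,
$$\|(\mathrm{gap}-y')_+\|=O(L^k)\qquad\text{for }y'=\rho y+4\kappa+\frac{5\delta}{1-\gamma}.$$

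*Step 3 (iteration).* The hypothesis of Step 2 holds for $y=1$. Apply that step $r$ times, where $\rho^r\le\delta$. The level falls to at most
$$\delta+\frac{4\kappa+5\delta/(1-\gamma)}{1-\rho}.$$
Since $r$ does not depend on $n$, the norm remains $O(L^k)$. □

*Proof of Proposition 4.* Put $Y_t=r_t+\gamma P_t\hat V_t$ and $\varepsilon_1=\bar\varepsilon+\gamma\varepsilon$. The function $\hat V_t$ is constant on the classes of $\phi_t$, so $Y_t$ varies by at most $\varepsilon_1$ on each class of $\phi_{t+1}$. Since $\hat Q_t=\Pi_tY_t$, we get $|Y_t-\hat Q_t|\le\varepsilon_1+\theta_t$. Also $|Q_t-Y_t|\le\gamma\mathcal Pe_t$. Therefore
$$e_t\le\varepsilon_1+\theta_t+\gamma\mathcal Pe_t.$$
Averaging over $a\sim\pi_{t,i}(s)$ gives the same recursion for $|V_i^{\pi_t}-\hat V_t|$. Unlike the recursion in Lemma 2, it contains no $\Pi_t$. Both errors are at most
$$\frac{\varepsilon_1}{1-\gamma}+\gamma^h+\sum_{j<h}\mathcal P^j\theta_t,$$
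and for fixed $h$ the sum has norm $O(L)$ by Lemma 1. Player $i$'s loss is at most the sum of the two errors. Finally, $\varepsilon_1V_{\max}/(1-\gamma)=\Delta_1$. □

### A.4 The corollaries

*Proof of Corollary 5.* (a) Here $\gamma^{k+1}>\gamma/2\ge0.4>1-\gamma^2$. Apply Theorem 1 with $q=1$, and Theorem 2 with $2\varepsilon/R+\delta\le x-2\gamma^{k+1}$.

(b) Theorem 1 with $k=k_-$ and $q=\gamma^k$ gives exploitability above $(1+\gamma)R/\gamma>2R$. Theorem 3 applies with $k=k_+$. The estimates of $k_\pm$ follow from $1/\ln(1/\gamma)=H-O(1)$. □

*Proof of Corollary 6.* Take $k\ge4$, $\gamma=1-1/(2k)$, $m=2$ and $q=1$. Then $\gamma\ge7/8$ and $\gamma^k\ge(7/8)^4>0.58$. So the hypotheses of Theorem 1 hold, $\gamma^{k+5}/4>1/14$, and $1-\gamma^{k+1}<\gamma^4$.

It follows that $\beta=\Omega(1/k)$, $M=O(k^2)$ and $2^k\le n=O(k^42^k)$. The first $2^k$ rounds are maximally exploitable, and each of them splits off a clock. The small fixed point is given by Theorem 1(ii). □

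*Proof of Corollary 7.* Take $k=m=2$ and $q=1$. This is allowed because $\gamma^3+\gamma^2>1$ and $\gamma^2>1/2$. In round 1, Step 4 of Appendix A.1 shows that signatures are constant on $E$, $A_2$ and $W_1$, for both owners.

Under $\pi_1$, play moves from the initial state to $om$ and then alternates between $om$ and $o$. Player 2 never moves, so no deviation by player 2 changes this path. Every best response of player 1 begins with *safe*, after which play alternates between $\overline{om}$ and $\bar o$. All the states visited lie in copies of $E$, $A_2$ and $W_1$. By Theorem 1, $\mathrm{EXP}(\pi_1)=V_{\max}$. □
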